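# A Short Proof of the Best–Ding Correspondence for Local Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Ding associate with a non-convex quadratic program a parametric family of convex ones. Their main theorem matches the isolated (that is, strict) local minimizers of the given problem with those isolated local minimizers of the optimal value function at which the convex subproblem has exactly one solution. We derive this theorem from a single estimate along a line segment. The proof needs no semi-continuity or existence theorem for quadratic programs, no recession directions and no sequences. It applies to every closed convex feasible region in Euclidean space, bounded or not.

**Key words:** Non-convex quadratic program, parametric quadratic programming, optimal value function, strict local minimizer.

## 1. Introduction

This note concerns the problem

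$$\text{QP}\qquad \min\{F(x)\mid x\in R\},$$

where $R=\{x\in \mathrm E^n\mid Ax\le b\}$ and

$$F(x)=c'x+q(x),\qquad q(x)=\tfrac12x'Cx+x'DQ'x .$$

The matrix $C$ is symmetric and positive semi-definite, and $D$ and $Q$ are arbitrary $n\times k$ matrices. Prescribing the value $t\in\mathrm E^k$ of $D'x$ gives the convex problem

$$\text{QP}(t)\qquad \min\{c'x+\tfrac12x'Cx+t'Q'x\mid x\in R(t)\},$$

where $R(t)=\{x\in R\mid D'x=t\}$. On $R(t)$ its objective function agrees with $F$. The remaining choice of $t$ is the problem

$$\text{NP}\qquad \min\{f(t)\mid t\in \mathrm E^k\},\qquad f(t)=\inf\{F(x)\mid x\in R(t)\}.$$

An infimum over the empty set is $+\infty$, and $f$ may also take the value $-\infty$.

As in inequality (2.4) of Best and Ding (1997), a local minimizer is called *isolated* if the objective value is strictly larger at all other feasible points in some neighbourhood. The main result of that paper, its Theorem 2.4, characterizes the isolated local minimizers of QP in terms of NP and QP($t$). It appears below as Theorem 2.3.

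The difficulty lies in passing from QP to NP. The hypothesis concerns only points near a minimizer $x^*$, whereas $f(t)$ depends on all of $R(t)$, which may be unbounded. Best and Ding take optimal solutions of QP($t^i$) along a sequence $t^i\to D'x^*$. They invoke a lower semi-continuity theorem for $f$ from Best and Ding (1995), and prove that these solutions are bounded by constructing and excluding a recession direction. A second passage to a subsequence then gives a contradiction. We replace all these steps by one inequality, which compares a distant feasible point with the point where the segment joining it to $x^*$ crosses a small sphere.

Comparison on a sphere is a familiar device for *convex* functions; see Lemma 2 of Hjort and Pollard (1993). The observation made here is that it also works for the non-convex function $F$. The error caused by non-convexity is at most a constant times $\|D'x-D'x^*\|$, however far $x$ is from $x^*$.

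The correspondence is also treated in the thesis of Ding (1996), whose abstract announces extensions to non-quadratic problems. Our comparison of proofs is with the journal article only, and we claim no priority for allowing non-polyhedral regions. More recently, Kontogiannis, Pagourtzis and Panageas (2026) have used a different value function to compute a local minimizer when the Hessian has at most one negative eigenvalue. Their lifting of local minimizers is analogous to the easier direction, from NP to QP.

Section 2 contains the complete proof, which uses no outside result beyond the fact that a continuous function attains its minimum on a non-empty compact set. Section 3 is a supplement showing that, for polyhedral $R$, the theorem also holds under the other common meaning of "isolated".

## 2. The Correspondence between QP and NP

Throughout this section, $R$ may be any closed convex subset of $\mathrm E^n$. Vector norms are Euclidean and $\|Q\|$ is the spectral norm. The following example shows what is to be proved.

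**EXAMPLE 2.1.** Let $F(x)=x_1+x_2-x_1x_2$ and $R=\{x\in\mathrm E^2\mid x\ge0\}$, with $C=0$, $D=(1,0)'$ and $Q=(0,-1)'$. Then

$$f(t)=\begin{cases}+\infty,& t<0,\\ t,&0\le t\le1,\\ -\infty,&t>1.\end{cases}$$

Every non-empty $R(t)$ is unbounded, and QP is unbounded from below. Nevertheless, the isolated local minimizer $x^*=0$ is the unique minimizer of $F$ over the whole feasible strip $0\le x_1\le1$. We shall see that every isolated local minimizer has such a strip.

The passage from NP to QP is the elementary part of Best and Ding's argument. We give it in direct form.

**THEOREM 2.1.** *Let $t^*$ be a local minimizer for NP and let $x^*$ solve* QP($t^*$). *Then $x^*$ is a local minimizer for QP. If $t^*$ is isolated and $x^*$ is the only solution of* QP($t^*$), *then $x^*$ is isolated.*

*Proof.* If $x\in R$ is close enough to $x^*$, then $D'x$ is close to $t^*$, so that

$$F(x)\ge f(D'x)\ge f(t^*)=F(x^*).$$

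Under the additional hypotheses, the second inequality is strict when $D'x\ne t^*$, and the first is strict when $D'x=t^*$ and $x\neq x^*$. □

The converse has to use the form of $F$.

**EXAMPLE 2.2.** The polynomial $x_1^2+x_2^2(1+x_1x_2)$ has an isolated local minimizer at the origin, which is also its unique minimizer on the line $x_1=0$. Yet its infimum on the line $x_1=t$ is $-\infty$ for every $t\ne0$.

Two properties of $F$ exclude this behaviour. Since $C$ is positive semi-definite, the Cauchy–Schwarz inequality gives

$$-q(h)\le\|Q\|\,\|h\|\,\|D'h\|\qquad\text{for all } h\in \mathrm E^n. \tag{2.1}$$

Since $F(x^*+\lambda h)-F(x^*)=\lambda\nabla F(x^*)'h+\lambda^2q(h)$ for every real $\lambda$, we also have

$$F(x^*+\lambda h)-F(x^*)=\lambda\,[F(x^*+h)-F(x^*)]-\lambda(1-\lambda)\,q(h). \tag{2.2}$$

**LEMMA 2.1.** *Let $B$ be a closed ball with centre $x^*\in R$ and radius $\delta>0$, and suppose that $F>F(x^*)$ on $R\cap\partial B$. Then there are $\mu,\epsilon>0$ such that*

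$$F(x)\ge F(x^*)+\mu\quad\text{whenever } x\in R\setminus B \text{ and } \|D'x-D'x^*\|\le\epsilon. \tag{2.3}$$

*Proof.* The set $R\cap\partial B$ is compact, so $F\ge F(x^*)+2\mu$ on it for some $\mu>0$. (If it is empty, any $\mu>0$ will do.) Choose $\epsilon>0$ with $\|Q\|\delta\epsilon\le\mu$.

Given $x$ as in (2.3), put $h=x-x^*$ and $\lambda=\delta/\|h\|\in(0,1)$. Then $x^*+\lambda h\in R\cap\partial B$ because $R$ is convex, and $-\lambda q(h)\le\|Q\|\delta\epsilon\le\mu$ by (2.1). Hence (2.2) gives

$$2\mu\le F(x^*+\lambda h)-F(x^*)\le\lambda\,[F(x)-F(x^*)]+\mu .$$

Therefore $F(x)-F(x^*)\ge\mu/\lambda\ge\mu$. □

**THEOREM 2.2.** *Let $x^*$ be an isolated local minimizer for QP and put $t^*=D'x^*$. Then $x^*$ is the only solution of* QP($t^*$), *$f(t^*)=F(x^*)$, and $t^*$ is an isolated local minimizer for NP.*

*Proof.* Choose a closed ball $B$ about $x^*$ such that $F>F(x^*)$ on $(R\cap B)\setminus\{x^*\}$, and take $\mu,\epsilon$ from Lemma 2.1. Every point of $R(t^*)$ other than $x^*$, whether inside or outside $B$, then has a larger value than $x^*$. This proves the first two assertions.

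Now let $0<\|t-t^*\|\le\epsilon$. The set $R(t)\cap B$ is compact and does not contain $x^*$, so the infimum of $F$ over it exceeds $F(x^*)$. The infimum over $R(t)\setminus B$ is at least $F(x^*)+\mu$ by (2.3). As $f(t)$ is the smaller of these two infima, $f(t)>F(x^*)=f(t^*)$. □

Theorems 2.1 and 2.2 together give the main result.

**THEOREM 2.3** (Best and Ding, 1997, Theorem 2.4, for polyhedral $R$). *Let $R$ be closed and convex, let $x^*\in \mathrm E^n$ and put $t^*=D'x^*$. The following are equivalent.*

(a) *$x^*$ is an isolated local minimizer for QP.*

(b) *$t^*$ is an isolated local minimizer for NP, $\arg\min\{\mathrm{QP}(t^*)\}=\{x^*\}$, and*

$$f(t^*)=c'x^*+\tfrac12(x^*)'Cx^*+(t^*)'Q'x^*.$$

**REMARK 2.1.** Thus $x\mapsto D'x$ is a bijection from the isolated local minimizers of QP onto those isolated local minimizers $t$ of NP for which QP($t$) has exactly one solution. Example 2.2 of Best and Ding (1997) shows that this last condition cannot be omitted.

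## 3. The Case of Locally Unique Minimizers

Some authors reserve the word "isolated" for a local minimizer having a neighbourhood that contains no other local minimizer. We call such a point *locally unique*. For NP, only local minimizers at which $f$ is finite are counted. For quadratic programs over polyhedra, the two notions are known to agree; see Section 2.5 of Cui, Chang, Hong and Pang (2020). Lemma 2.1 lets us treat NP as well.

In this section only, we use the error bound of Hoffman (1952): for each matrix $M$ there is a constant $\kappa$ such that the distance from any point $z$ to any non-empty set $\{x\mid Mx\le r\}$ is at most $\kappa\|(Mz-r)_+\|$. For polyhedral $R$ and $x^*\in R(t^*)$, it gives

$$\operatorname{dist}(x^*,R(t))\le\kappa\|t-t^*\|\quad\text{whenever }R(t)\ne\emptyset. \tag{3.1}$$

**THEOREM 3.1.** *If $R=\{x\mid Ax\le b\}$, then Theorem 2.3 remains true when "isolated" is replaced by "locally unique" in both* (a) *and* (b).

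*Proof.* A locally unique local minimizer is isolated, because any sufficiently close feasible point with the same value would also be a local minimizer. By Theorem 2.3, it therefore suffices to show that if $x^*$ is an isolated local minimizer for QP, then both $x^*$ and $t^*$ are locally unique. Take $B,\mu,\epsilon$ as in the proof of Theorem 2.2, with $B$ so small that constraints inactive at $x^*$ are inactive throughout $B$.

Suppose that $x\in B\setminus\{x^*\}$ is a local minimizer for QP. The point $x^*+s(x-x^*)$ is feasible for all $s$ near $1$, so the polynomial $\varphi(s)=F(x^*+s(x-x^*))$ has an unconstrained local minimum at $s=1$. Its degree is at most two, so this minimum is global. Thus $F(x)\le F(x^*)$, contrary to the choice of $B$. Hence $x^*$ is the only local minimizer for QP in $B$.

Next let $t$ be a local minimizer for NP with $f(t)$ finite. If $t$ is close enough to $t^*$, then $\|t-t^*\|\le\epsilon$, and $f(t)<F(x^*)+\mu$ by (3.1) and the continuity of $F$. By (2.3), $f(t)$ is then attained at a point $x$ of the compact set $R(t)\cap B$. This point is a local minimizer for QP by Theorem 2.1. Consequently $x=x^*$ and $t=t^*$. □

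## 4. Conclusions

The Best–Ding theorem follows from the closedness and convexity of the feasible region and the bound (2.1) on the negative curvature of $F$. These carry a positive gap in objective value from a small sphere about $x^*$ to all feasible points outside it with $D'x$ near $D'x^*$. Inside the sphere, compactness suffices. The proof therefore needs no prior knowledge that the neighbouring problems QP($t$) are solvable or bounded below, or of how their values depend on $t$.
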